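# Robust Multi-Task Learning with Scarce Gaussian Data: the Cost of Nuclear Norm plus ℓ₁ Penalization

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust multi-task regression, the coefficients of $T$ tasks in dimension $d$ form a low-rank matrix plus a sparse matrix. They are commonly estimated with nuclear norm and $\ell_1$ penalties. Bounds obtained under restricted strong convexity suggest that the errors of the two parts simply add. We show that this can fail when each task has its own Gaussian design, with a number of samples $n$ polynomially smaller than $d$.

Let the low-rank part have rank $r$ and entries bounded by $\rho/\sqrt d$, and let each task have at most $k$ sparse entries. Assume $n\gtrsim r+k\log d$ and a noise level $\nu\le\rho$. For $T\ge d^3$ and polynomial in $d$, we determine up to constants the worst-case squared error of the best-tuned estimator. Per task, it is the minimax rate plus
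$$\rho^2\,\frac{rk\log d}{n^2}+\nu\rho\,\frac{\sqrt{rk\log d}}{n}.$$
The ratio to the minimax rate can be of order $d/\log d$. The first term persists if the $\ell_1$ norm is replaced by any norm that is invariant under changing the sign of a task.

## 1. Introduction

Multi-task learning matters most when no task has enough data to be learned alone. A standard model places the task parameters in a common low-dimensional subspace and lets each task correct a few coordinates. The usual estimator applies the nuclear norm to the shared part and the $\ell_1$ norm to the corrections.

[Rossi (2023)] studies this estimator when every task has its own design. Assuming restricted strong convexity, that work bounds the error by a low-rank term, a sparse term and a non-identifiability term. It observes that these match the best rates for each structure alone if the design constants are of order one, and leaves the assumption to be verified.

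We determine what the estimator achieves for Gaussian designs with few samples and many tasks. Its error contains two further terms, both involving the product of rank and sparsity. No tuning removes them, although they are absent from the minimax rate.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean norm. For matrices, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ are the Frobenius, nuclear and operator norms, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The $t$-th column of $A$ is $A_t$. For a set $S$ of entries, $A_S$ equals $A$ on $S$ and zero elsewhere.

### 1.2 Model

For $t\in[T]$ we observe $X_t\in\mathbb R^{n\times d}$ and
$$Y_t=X_t(\Theta^*_t+\Gamma^*_t)+W_t,$$
in short $Y=\mathcal X(\Theta^*+\Gamma^*)+W$. The design entries are $\mathcal N(0,1)$, the noise entries are $\mathcal N(0,\nu^2)$, and all are independent. For $r,k\ge1$ and $E>0$, the unknown pair belongs to
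$$\mathcal F=\{(\Theta,\Gamma):\ \operatorname{rank}\Theta\le r,\ \ \|\Theta\|_\infty\le E,\ \ \text{each }\Gamma_t\text{ has at most }k\text{ non-zero entries}\}.$$
This is a subclass of the entrywise sparse class of [Rossi (2023)] with $s=kT$, so our lower bounds apply to that class too. The error is
$$e^2=\|\hat\Theta-\Theta^*\|_F^2+\|\hat\Gamma-\Gamma^*\|_F^2 .$$
We set
$$\rho=E\sqrt d,\qquad L=\log d,\qquad a=\frac rn,\qquad b=\frac{kL}{n},\qquad \psi=\nu^2(a+b)+kE^2 .$$
Thus $\rho$ bounds the column norms of $\Theta^*$, and $T\psi$ is the additive rate described above.

Throughout the paper we fix $K\ge3$ and assume
$$n\ge C_0(r+kL),\qquad d\ge n^{1+1/K},\qquad nd\le T\le d^K,\qquad 0\le\nu\le\rho. \tag{H}$$
Constants $c,C>0$ depend only on $K$ and may change from line to line. The constant $C_0=C_0(K)$ is chosen last. Hence $a,b$ are as small as needed, and $L$ and $d/n\ge d^{1/(K+1)}$ are as large as needed. "With high probability" means with probability at least $1-C/d$.

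### 1.3 Related work

The estimator comes from [Agarwal et al. (2012)], who prove that it is minimax optimal for the identity operator and also treat a design common to all tasks. [Rossi (2023)], the closest work to ours, extends their conditional bounds to task-specific designs. For $n<d$, [Boursier et al. (2022)] analyze the nuclear norm without a sparse part.

For the low-rank plus sparse model, [Pal et al. (2022)] prove local convergence of alternating minimization under incoherence, task diversity and row sparsity conditions. [Babu and Vaswani (2023)] study another non-convex method by simulation. [Wright et al. (2013)] show that the convex approach needs a near-optimal number of measurements for incoherent matrices with random sparse corruptions, when each measurement involves the whole matrix.

The negative results we know concern other problems. [Oymak et al. (2015)] show that combining norms is suboptimal for matrices that are simultaneously sparse and low-rank. [Tian et al. (2026)] show that many regularized multi-task estimators, including decomposition-based ones, lose a factor $\sqrt d$ in a Gaussian mean model with adversarial tasks. In our setting no task is adversarial and the model is exact.

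Several ideas below have earlier sources:

- The window of admissible penalty ratios goes back to [Chandrasekaran et al. (2011)].
- [Salakhutdinov and Srebro (2010)] showed, in non-uniform matrix completion, that the nuclear norm can regularize blocks of different sizes poorly.
- Lemma 2.1 is a form of the $\ell_1$ quotient property [Wojtaszczyk (2010)].
- Our bound on the residual at small penalties is in the spirit of self-induced regularization [Bartlett et al. (2021)].
- The reference point in Section 3.1 is the primal–dual witness of [Wainwright (2009)].

### 1.4 Contribution

Under (H), we prove the following.

- **General regularizers.** For every tuning and every norm on the sparse part that is invariant under column sign changes, the worst-case error is at least $cT\rho^2ab$ (Theorem 2.4). For the program without the $\ell_\infty$ constraint, this holds for every norm.
- **The $\ell_1$ norm.** If $\nu^2b\le\rho^2a$, one explicit instance forces an error of at least $cT(\rho^2ab+\nu\rho\sqrt{ab})$ for each tuning (Theorem 2.5).
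- **Sharpness.** We prove an upper bound that assumes neither restricted strong convexity nor any condition on the singular values of $\Theta^*$ (Theorem 3.1). For $T\ge d^3$, the best-tuned $\ell_1$ program has rate exactly $T(\psi+\nu\rho\sqrt{ab}+\rho^2ab)$, whereas the minimax rate is $T\psi$ (Corollary 3.3).

## 2. Lower bounds on the estimation error

### 2.1 Definition of the problem

Given a norm $\mathcal R$, we consider
$$\min_{\Theta,\Gamma}\ F(\Theta,\Gamma):=\tfrac12\|Y-\mathcal X(\Theta+\Gamma)\|_F^2+\lambda\|\Theta\|_*+\mu\mathcal R(\Gamma)\quad\text{s.t.}\quad\|\Theta\|_\infty\le E'. \tag{2.1}$$
A *tuning* is a triple $(\lambda,\mu,E')$ with $\lambda,\mu>0$ and $E'\in(0,\infty]$. For $\mathcal R=\|\cdot\|_1$, this covers both the constrained program analyzed by [Rossi (2023)] and the unconstrained one used in its experiments.

We call $(\mathcal R,E')$ *admissible* if $E'=\infty$, or if $\mathcal R$ is unchanged when any one column changes sign. The $\ell_1$, $\ell_{2,1}$ and $\ell_{1,2}$ norms, with arbitrary fixed positive weights, are admissible for every $E'$.

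For a minimizer, let $\varepsilon=Y-\mathcal X(\hat\Theta+\hat\Gamma)$ and $Z=\mathcal X^*(\varepsilon)$, so that $Z_t=X_t^\top\varepsilon_t$. The optimality conditions are
$$Z=\lambda G+N,\qquad Z\in\mu\,\partial\mathcal R(\hat\Gamma). \tag{2.2}$$
Here $G\in\partial\|\hat\Theta\|_*$. With $P=(\hat\Theta^\top\hat\Theta)^{1/2}$, it satisfies
$$\|G\|_{\rm op}\le1,\qquad \|G\|_F^2\le d,\qquad G^\top\hat\Theta=P,\qquad GP=\hat\Theta .$$
The matrix $N$ is supported on the *saturated* entries, where $|\hat\Theta_{jt}|=E'$, and $N_{jt}\hat\Theta_{jt}\ge0$.

### 2.2 Properties of the designs

We need two lemmas, proved in the appendix. We always work on the event that both hold.

**Lemma 2.1.** *With high probability, for all $t$ and all $z\in\mathbb R^n$:*

1. *$\|X_t\|_{\rm op}\le3\sqrt d$;*
2. *at least $0.3d$ entries of $X_t^\top z$ have modulus at least $\|z\|/4$;*
3. *at least $k$ entries of $X_t^\top z$ have modulus at least $c\sqrt L\,\|z\|$.*

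**Lemma 2.2.** *With high probability, for every $A\in\mathbb R^{d\times T}$ there are a set $\mathcal T\subseteq[T]$ and numbers $h_t\ge0$ with*
$$|\mathcal T^c|\le CdL^2,\qquad\sum_th_t^2\le C\|A\|_*^2/n,$$
*such that for all $t\in\mathcal T$, $g\in\mathbb R^d$ and $J\subseteq[d]$ with $|J|\le2k$,*
$$\left|\frac{\|X_t(A_t+g)\|}{\sqrt n}-\|A_t+g\|\right|\le\frac{\|A_t\|+\|g\|}{10}+C\sqrt{\frac Ln}\,\|g_{J^c}\|_1+h_t. \tag{2.3}$$
*If $\operatorname{rank}A\le2r$, one can take $h=0$ and $|\mathcal T^c|\le3dL$. If $A=0$, one can take $h=0$ and $\mathcal T=[T]$.*

### 2.3 Small groups of tasks

Both lower bounds use the same low-rank part. Let $m\ge1$ satisfy $rm\le T/2$. Take disjoint sets of tasks $I_\Theta$ and $I_\Gamma$, of sizes $rm$ and $T_1=\lceil T/2\rceil$, and split $I_\Theta$ into $r$ groups of size $m$.

Let $d'\in(d/2,d]$ be a power of two. For $t$ in the $j$-th group, $\Theta^*_t$ is $E$ times the $j$-th column of a $\pm1$ Hadamard matrix of order $d'$, padded with zeros. All other columns of $\Theta^*$ vanish. With $H=\|\Theta^*\|_F$, we have
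$$\tfrac12rm\rho^2\le H^2\le rm\rho^2,\qquad \Theta^*=\sigma UV^\top,\qquad\sigma=H/\sqrt r,$$
where $U$ and $V$ have $r$ orthonormal columns.

The matrix $\Gamma^*$ will vanish outside the columns $I_\Gamma$. By the $\chi^2$ tail bound, with high probability
$$\|Y_t\|\le3\rho\sqrt n\quad\text{and}\quad\|X_t\Theta_t^*\|\le3\rho\sqrt n\qquad\text{for all }t\in I_\Theta. \tag{2.4}$$

The intuition is as follows. Representing a group in $\Theta$ costs about $\lambda\rho\sqrt m$, while interpolating its labels with $\Gamma$ costs about $\mu m\rho\sqrt{n/L}$. Keeping the groups therefore requires $\mu/\lambda\gtrsim\sqrt{L/(mn)}$. Conversely, $\Theta$ interpolates the sparse corrections more cheaply than $\Gamma$ unless $\mu/\lambda\lesssim\sqrt{n/(kT)}$. The two requirements conflict when $rm\ll Tab$.

**Lemma 2.3.** *Let $(\mathcal R,E')$ be admissible and assume (2.4). If a minimizer of (2.1) has $\|\hat\Theta-\Theta^*\|_F\le H/10$, then $E'\ge E/2$, and some $t_0\in I_\Theta$ satisfies*
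$$\|\varepsilon_{t_0}\|\ge\frac{\lambda}{9\sqrt{mn}}.$$

*Proof.* If $E'<E/2$, the error exceeds $H/2$. This proves the first claim.

For the second, we use the inequality of [Araki and Yamagami (1981)]:
$$\|(A^\top A)^{1/2}-(B^\top B)^{1/2}\|_F\le\sqrt2\,\|A-B\|_F .$$
It gives $\|P-\sigma VV^\top\|_F\le\sqrt2H/10$.

Suppose first that $\mathcal R$ is invariant under column sign changes. The subgradient inequality, applied to $\hat\Gamma$ with column $t$ negated, gives $\langle Z_t,\hat\Gamma_t\rangle\ge0$. By (2.2),
$$\langle\varepsilon_t,Y_t\rangle=\|\varepsilon_t\|^2+\langle Z_t,\hat\Theta_t+\hat\Gamma_t\rangle\ge\lambda P_{tt}.$$
The columns of $V$ are supported on $I_\Theta$ and $P\succeq0$, so
$$\sum_{t\in I_\Theta}P_{tt}\ge\langle P,VV^\top\rangle\ge\sigma r-\sqrt{2r}\,H/10\ge\sigma r/2 .$$

Suppose instead that $E'=\infty$. Then $Z=\lambda G$, so $\sum_{t\in I_\Theta}\langle\varepsilon_t,X_t\Theta_t^*\rangle=\lambda\langle G,\Theta^*\rangle$. Since $GP=\hat\Theta$,
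$$\langle G,\Theta^*\rangle=\langle G\,\sigma VV^\top,UV^\top\rangle\ge\langle\hat\Theta,UV^\top\rangle-\sqrt{2r}\,H/10\ge\sigma r/2 .$$

In both cases (2.4) gives $\lambda\sigma r/2\le3\rho\sqrt n\sum_{t\in I_\Theta}\|\varepsilon_t\|$. We conclude with $|I_\Theta|=rm$ and $\sigma\ge\rho\sqrt{m/2}$. □

### 2.4 Lower bound for general regularizers

**Theorem 2.4.** *Assume (H). Fix a norm $\mathcal R$ and a tuning such that $(\mathcal R,E')$ is admissible. There is a pair in $\mathcal F$ for which, with high probability, every minimizer of (2.1) satisfies*
$$e^2\ge c\,T\rho^2ab .$$

**Remark.** The constant does not depend on $\mathcal R$, which need not be decomposable. The bound holds even when $\nu=0$.

*Proof.* Take $m=\lfloor c_1Tab/r\rfloor$ for a small constant $c_1$. Since $Tab/r\ge d/n$, we have $m\ge1$ and $H^2\ge c_1T\rho^2ab/4$.

Let $\mathcal S$ be the finite set of matrices in $\{0,\pm1\}^{d\times T}$ with exactly $T_1$ non-zero columns, each having exactly $k$ non-zero entries. Let $\Omega^*$ maximize $\mathcal R$ on $\mathcal S$. Take for $I_\Gamma$ its set of non-zero columns, and build $\Theta^*$ as in Section 2.3. Let $\kappa$ be the Lipschitz constant of $\mu\mathcal R$ for the Frobenius norm. Set $\Gamma^*=M\Omega^*$, with $M$ so large that
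$$2\kappa H/M\le\lambda\sqrt{nk/T}.$$
Assume (2.4), and suppose that some minimizer has $e^2\le H^2/100$. Let $t_0$ be given by Lemma 2.3.

*Step 1: some task in $I_\Gamma$ has a small residual.* Each saturated entry in the columns $I_\Gamma$ contributes at least $E^2/4$ to the error. There are therefore at most $rmd/25\le Td/50$ such entries. Hence at least $0.3T$ tasks of $I_\Gamma$ have at most $d/10$ saturated entries.

For each of these tasks, Lemma 2.1 and (2.2) give
$$\lambda^2\|G_t\|^2\ge0.2\,d\,\|\varepsilon_t\|^2/16 .$$
Summing and using $\|G\|_F^2\le d$, we find $t_1\in I_\Gamma$ with $\|\varepsilon_{t_1}\|\le17\lambda/\sqrt T$.

*Step 2: exchanging two tasks.* For every $\Omega\in\mathcal S$, the subgradient inequality and the choice of $\Omega^*$ give
$$\langle Z,M\Omega-\hat\Gamma\rangle\le\mu\mathcal R(\Gamma^*)-\mu\mathcal R(\hat\Gamma)\le\kappa H .$$
Since $\|Z\|_F\le\kappa$, it follows that
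$$\langle Z,\Omega-\Omega^*\rangle\le2\kappa H/M\le\lambda\sqrt{nk/T}.$$
Construct $\Omega$ from $\Omega^*$ by setting column $t_1$ to zero, and putting in column $t_0$ the signs of the $k$ entries of $Z_{t_0}$ of largest modulus. Lemma 2.2 with $A=0$ gives $\|X_{t_1}\Omega^*_{t_1}\|\le1.1\sqrt{nk}$. With Lemma 2.1, we obtain
$$ck\sqrt L\,\frac{\lambda}{9\sqrt{mn}}\le\langle Z_{t_0},\Omega_{t_0}\rangle\le1.1\sqrt{nk}\,\|\varepsilon_{t_1}\|+\lambda\sqrt{nk/T}\le20\lambda\sqrt{nk/T}.$$
Thus $m\ge c'TkL/n^2=c'Tab/r$, where $c'$ does not depend on $c_1$. This is a contradiction if $c_1<c'$. □

### 2.5 Lower bound for the ℓ₁ norm

**Theorem 2.5.** *Assume (H) and $\nu^2b\le\rho^2a$, and let $\mathcal R=\|\cdot\|_1$. There is a pair in $\mathcal F$ with*
$$\|\Theta^*\|_F^2=\|\Gamma^*\|_F^2=H^2\ge c\,T\left(\rho^2ab+\nu\rho\sqrt{ab}\right)$$
*and the following property. For any deterministic set $\Lambda$ of at most $\exp(d/2)$ tunings, with high probability, every minimizer of (2.1) for every tuning in $\Lambda$ satisfies $e^2>H^2/100$.*

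**Remark.** The instance depends neither on the tuning nor on the designs, and the relative error on it is bounded below by a constant. The statement covers any data-driven choice within $\Lambda$, even an oracle one. It also covers arbitrarily small $\lambda$, where the estimator nearly interpolates.

*Proof.* For a small constant $c_2$, set
$$m=\left\lfloor c_2\,\frac Tr\left(ab+\frac\nu\rho\sqrt{ab}\right)\right\rfloor,\qquad\phi=\frac{rm}T .$$
As before $m\ge1$, so $H^2$ has the stated size. The assumption on $\nu$ gives $\phi\le2c_2a$.

Build $\Theta^*$ as in Section 2.3. In each column of $\Gamma^*$ indexed by $I_\Gamma$, set $k$ arbitrary entries equal to $\delta>0$, where $kT_1\delta^2=H^2$. Let $S$ be the support of $\Gamma^*$, and put
$$\pi=\frac{k\delta^2}{\nu^2+k\delta^2}.$$
Note that $k\delta^2\le2\phi\rho^2\le\rho^2$. With high probability, (2.4) holds and
$$\|Y_t\|\le3\rho\sqrt n\ \text{ for all }t,\qquad\|Y_t\|\le2\sqrt{n(\nu^2+k\delta^2)}\ \text{ for }t\in I_\Gamma .$$
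We work on this event, which does not depend on the tuning. By Lemma 2.3, we need only consider tunings with $E'\ge E/2$. Fix one.

*Step 1: an auxiliary problem that ignores the design on $S$.* Define
$$Q(\Theta,\Gamma)=\lambda\|\Theta\|_*+\mu\|\Theta_S\|_1+\mu\|\Gamma_{S^c}\|_1,$$
$$F^0(\Theta,\Gamma)=\tfrac12\|Y-\mathcal X((\Theta+\Gamma)_{S^c})\|_F^2+Q(\Theta,\Gamma).$$
Since $F^0(\Theta,\Gamma)=F(\Theta,\Gamma_{S^c}-\Theta_S)$, we have $\min F\le\min F^0$, both minima being over $\|\Theta\|_\infty\le E'$.

Let $(\Theta^0,\Gamma^0)$ minimize $F^0$, and let $\varepsilon^0=Y-\mathcal X((\Theta^0+\Gamma^0)_{S^c})$. This residual is unique, by strict convexity of the square. It is a function only of $Y$ and of the design columns indexed by $S^c$.

*Step 2: the auxiliary residual is $O(\lambda)$.* Put $Z^0=(\mathcal X^*\varepsilon^0)_{S^c}$. Optimality gives $\langle Z^0_t,\Gamma^0_t\rangle\ge0$ and
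$$Z^0=\lambda G^0+N^0+\mu\Xi .$$
Here $G^0,N^0$ are as in (2.2) for $\Theta^0$, while $\Xi$ is supported on $S$ and $\Xi_{jt}\Theta^0_{jt}\ge0$. If $E'<\infty$, it follows that
$$\langle\varepsilon_t^0,Y_t\rangle=\|\varepsilon^0_t\|^2+\langle Z^0_t,\Theta^0_t+\Gamma^0_t\rangle\ge E'\|N^0_t\|_1 .$$
Hence $\|N_t^0\|_1\le6\sqrt{nd}\,\|\varepsilon^0_t\|$. This also holds if $E'=\infty$, since then $N^0=0$. Summing over the coordinates outside $S$ and using Lemma 2.1,
$$\frac d{20}\|\varepsilon_t^0\|\le\frac{0.3d-k}{4}\|\varepsilon_t^0\|\le\|Z_t^0\|_1\le\lambda\sqrt d\,\|G_t^0\|+6\sqrt{nd}\,\|\varepsilon_t^0\| .$$
As $d/n$ is large, we get $\|\varepsilon_t^0\|\le40\lambda\|G^0_t\|/\sqrt d$. Therefore
$$\|\varepsilon^0\|_F\le40\lambda,\qquad\max_t\|\varepsilon_t^0\|\le40\lambda/\sqrt d. \tag{2.5}$$

*Step 3: it is weakly correlated with the ignored columns.* Condition on $Y$ and on the design columns indexed by $S^c$. This fixes $\varepsilon^0$.

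For $t\in I_\Gamma$, let $X_{t,S}$ be the remaining $n\times k$ block of $X_t$. We have $Y_t=\delta X_{t,S}\mathbf 1+W_t$. The rows of these blocks are conditionally independent and Gaussian. Row $i$ of $X_{t,S}$ has mean $\delta Y_{it}\mathbf 1/(\nu^2+k\delta^2)$ and covariance at most $I_k$.

So the vectors $X_{t,S}^\top\varepsilon_t^0$ are conditionally independent and Gaussian, with means of norm at most $2\sqrt{n\pi}\,\|\varepsilon_t^0\|$ and covariances at most $\|\varepsilon_t^0\|^2I_k$. The bounds on $Y$ and (2.5) involve only the conditioning variables. Gaussian concentration thus gives, outside an event of probability $\exp(-d)$,
$$\|(\mathcal X^*\varepsilon^0)_S\|_F\le40\lambda\left(2\sqrt{n\pi}+\sqrt k+\sqrt2\right). \tag{2.6}$$
By a union bound, we may assume (2.6) for all the tunings of $\Lambda$ under consideration.

*Step 4: comparing the two problems.* Suppose that a minimizer of (2.1) has $e^2\le H^2/100$, and write $\hat B=\hat\Theta+\hat\Gamma$. Optimality of $(\Theta^0,\Gamma^0)$ and convexity of the square give
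$$Q(\hat\Theta,\hat\Gamma)\ge Q(\Theta^0,\Gamma^0)+\langle\varepsilon^0,\ \varepsilon^0-\varepsilon-\mathcal X(\hat B_S)\rangle,$$
$$\tfrac12\|\varepsilon\|_F^2\ge\tfrac12\|\varepsilon^0\|_F^2+\langle\varepsilon^0,\varepsilon-\varepsilon^0\rangle .$$
The left sides add up to $\min F+\mu\|\hat\Theta_S\|_1-\mu\|\hat\Gamma_S\|_1$. Since $\min F\le\min F^0$, we deduce
$$\mu\left(\|\hat\Gamma_S\|_1-\|\hat\Theta_S\|_1\right)\le\|(\mathcal X^*\varepsilon^0)_S\|_F\,\|\hat B_S\|_F .$$
Now $\Theta^*_S=0$ and $\|\Gamma^*\|_1=\sqrt{kT_1}\,H$. So the left side is at least $0.8\mu\sqrt{kT_1}\,H$, and $\|\hat B_S\|_F\le1.2H$. With (2.6),
$$\frac{\mu^2}{\lambda^2}\le C\,\frac{n\pi+k}{kT}.$$
On the other hand, Lemmas 2.1 and 2.3 give $\mu\ge\|Z_{t_0}\|_\infty\ge c\lambda\sqrt{L/(mn)}$. Combining the two bounds,
$$ab\le C\left(\phi\pi+\phi k/n\right), \tag{2.7}$$
where $C$ does not depend on $c_2$.

We have $\phi k/n\le2c_2ab$. If $\nu\le\rho\sqrt{ab}$, then $\phi\pi\le\phi\le2c_2ab$. Otherwise $\phi\le2c_2\nu\sqrt{ab}/\rho$, and $\phi\pi\le2\phi^2\rho^2/\nu^2\le8c_2^2ab$. In both cases (2.7) fails for small $c_2$. □

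## 3. Sharpness of the bounds

### 3.1 Upper bound for the ℓ₁ norm

For a large constant $C_1=C_1(K)$, define
$$\tau^2=C_1^2\nu^2+\frac{nE^2}{L}+\nu\rho\sqrt{\frac ab},\qquad\omega=\nu+\tau\sqrt b .$$

**Theorem 3.1.** *Assume (H). Let $\mathcal R=\|\cdot\|_1$, $\lambda=12\omega\sqrt{nT}$, $\mu=\tau\sqrt{nL}$ and $E'=E$. For each pair in $\mathcal F$, with high probability, every minimizer of (2.1) satisfies*
$$e^2\le C\,T\left(\psi+\nu\rho\sqrt{ab}+\rho^2ab\right)+C\,\frac{\rho^2d^2L^2}{n}.$$

**Remark.** The last summand of $\tau^2$ makes $\mu$ larger than the usual choice. It balances the bias on the sparse entries against the loss of small groups.

*Proof.* Put $\eta=\omega/\tau\le1/C_1+\sqrt b$. Until the last step, no constant depends on $C_1$, so we may take $\eta$ as small as needed. We will often use $E\sqrt{n/L}\le\tau$, which is equivalent to $kE^2\le b\tau^2$.

*Step 1: a reference point.* Let
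$$f_t(\theta,\gamma)=\tfrac12\|Y_t-X_t(\theta+\gamma)\|^2+\mu\|\gamma\|_1 .$$
Choose sets $S_t\supseteq\operatorname{supp}\Gamma_t^*$ of size $k$, and let $S$ be the corresponding set of entries. Let $\bar\Gamma_t$ minimize $f_t(\Theta^*_t,\cdot)$ among vectors supported on $S_t$. Put
$$\bar\varepsilon_t=W_t-X_t(\bar\Gamma_t-\Gamma_t^*),\qquad\bar Z=\mathcal X^*\bar\varepsilon .$$

Let $\Pi_t$ project onto the span of the columns of $X_t$ indexed by $S_t$. Optimality gives $\|\bar Z_S\|_\infty\le\mu$. By Lemma 2.2 with $A=0$,
$$\|\Pi_t\bar\varepsilon_t\|\le\frac{\mu\sqrt k}{0.9\sqrt n}=\frac{\tau\sqrt{nb}}{0.9}.$$
Moreover $(I-\Pi_t)\bar\varepsilon_t=(I-\Pi_t)W_t$ and $X_t(\bar\Gamma_t-\Gamma^*_t)=\Pi_t(W_t-\bar\varepsilon_t)$. With high probability, $\|W_t\|\le2\nu\sqrt n$ and $\|\Pi_tW_t\|\le C\nu\sqrt{kL}$ for all $t$. Hence
$$\|\bar\varepsilon_t\|\le2\omega\sqrt n,\qquad\|\bar\Gamma_t-\Gamma_t^*\|^2\le Cb\tau^2. \tag{3.1}$$

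The residual $\bar\varepsilon$ depends only on $W$ and on the design columns indexed by $S$. Given these, the entries of $\bar Z_{S^c}$ are independent centered Gaussians of variance at most $4\omega^2n$. Since $d\le T\le d^K$, standard Gaussian bounds give, with high probability,
$$\|\bar Z_{S^c}\|_{\rm op}\le6\omega\sqrt{nT}=\lambda/2,\qquad\|\bar Z_{S^c}\|_\infty\le C\omega\sqrt{nL}\le\mu/2. \tag{3.2}$$
In particular, $\bar Z\in\mu\,\partial\|\bar\Gamma\|_1$.

*Step 2: three comparisons.* Write $A=\hat\Theta-\Theta^*$, $D=\hat\Gamma-\bar\Gamma$ and
$$v_t=\frac{\|X_t(A_t+D_t)\|}{\sqrt n},\qquad x_t=\frac{\|X_tA_t\|}{\sqrt n},\qquad u_t=\sqrt{\frac Ln}\,\|(D_t)_{S_t^c}\|_1 .$$
Expanding the square and using (3.1) and (3.2),
$$f_t(\hat\Theta_t,\hat\Gamma_t)-f_t(\Theta_t^*,\bar\Gamma_t)\ge\frac n2(v_t^2+\tau u_t)-\langle\bar Z_t,A_t\rangle,\qquad|\langle\bar Z_t,A_t\rangle|\le2n\eta\tau x_t. \tag{3.3}$$
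We also have
$$\|\hat\Theta\|_*\ge\|\Theta^*\|_*+\|A\|_*-3\sqrt r\,\|A\|_F. \tag{3.4}$$
Indeed, as in [Recht et al. (2010)], write $A=A'+A''$, where $\operatorname{rank}A'\le2r$, $\|A'\|_F\le\|A\|_F$, and the row and column spaces of $A''$ are orthogonal to those of $\Theta^*$. Then $\|\hat\Theta\|_*\ge\|\Theta^*\|_*+\|A\|_*-2\|A'\|_*$.

(i) Compare the minimizer with $(\Theta^*,\bar\Gamma)$. Since $\langle\bar Z,A\rangle\le\frac\lambda2\|A\|_*+2\mu kTE$, we get
$$\frac n2\sum_t(v_t^2+\tau u_t)+\frac\lambda2\|A\|_*\le3\lambda\sqrt r\,\|A\|_F+2\mu kTE .$$
Our tuning satisfies $\mu kE/n\le b\tau^2$ and $\mu kTE/\lambda\le E\sqrt{nkT}$. Therefore
$$\sum_t(v_t^2+\tau u_t)\le C\left(\omega\sqrt{aT}\,\|A\|_F+Tb\tau^2\right),\qquad\frac{\|A\|_*^2}n\le C\left(a\|A\|_F^2+Tb\tau^2\right). \tag{3.5}$$

(ii) Let $\mathcal I=\{t:u_t>8\eta x_t\}$. Replace the minimizer by $(\Theta_t^*,\bar\Gamma_t)$ in the columns $t\in\mathcal I$ only. The new low-rank part is feasible and has nuclear norm at most $\|\Theta^*\|_*+\|A\|_*$. For $t\in\mathcal I$, the difference in (3.3) is at least $n\tau u_t/4$. With (3.4),
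$$\sum_{t\in\mathcal I}u_t\le\frac{12\lambda\sqrt r}{n\tau}\|A\|_F\le C\,\frac\omega\tau\sqrt{aT}\,\|A\|_F. \tag{3.6}$$

(iii) Fix $t$. Lemma 2.1 gives $\|X_t^\top z\|_\infty\ge c\sqrt L\|z\|$ for all $z$. By duality, there is $g$ with $X_tg=X_tA_t$ and $\|g\|_1\le C\sqrt{n/L}\,x_t$. Hence
$$f_t(\hat\Theta_t,\hat\Gamma_t)\le f_t(\hat\Theta_t,\bar\Gamma_t-g)\le f_t(\Theta_t^*,\bar\Gamma_t)+Cn\tau x_t,$$
and (3.3) gives $u_t\le Cx_t$. Monotonicity of the subdifferential gives
$$0\le\langle Z_t-\bar Z_t,D_t\rangle=-\langle X_t(A_t+D_t),X_tD_t\rangle,$$
so $\|X_tD_t\|\le\|X_tA_t\|$. Lemma 2.2, applied to the zero matrix with the vector $D_t$ and $J=S_t$, now yields
$$\|D_t\|\le Cx_t. \tag{3.7}$$

*Step 3: the low-rank part.* Apply Lemma 2.2 to $A$, and let $t\in\mathcal T$. Taking $g=0$ gives
$$x_t\le1.1\|A_t\|+h_t. \tag{3.8}$$
Put $s_t^2=\|A_t\|^2+\|D_t\|^2$. Since $\|A\|_\infty\le2E$,
$$s_t^2\le\|A_t+D_t\|^2+4E\|D_t\|_1\le\|A_t+D_t\|^2+4E\sqrt k\,s_t+4\tau u_t .$$
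Taking $g=D_t$ in (2.3) gives $\|A_t+D_t\|\le v_t+s_t/5+Cu_t+h_t$. Combining the two inequalities,
$$s_t^2\le C\left(v_t^2+\tau u_t+h_t^2+kE^2\right)+Cu_t^2. \tag{3.9}$$

There are three cases.

- If $t\in\mathcal T\setminus\mathcal I$, then $u_t\le8\eta(1.1s_t+h_t)$. For small $\eta$, the last term of (3.9) is absorbed.
- If $t\in\mathcal T\cap\mathcal I$, we combine (3.9) with $\|A_t\|^2\le4\rho^2$ and use $\min(\rho^2,u_t^2)\le\rho u_t$.
- If $t\notin\mathcal T$, we use only $\|A_t\|^2\le4\rho^2$.

Summing over $t$ and inserting (3.5) and (3.6), we obtain
$$\|A\|_F^2\le C\left[\left(1+\frac\rho\tau\right)\omega\sqrt{aT}\,\|A\|_F+a\|A\|_F^2+Tb\tau^2+\rho^2dL^2\right].$$
Since $a$ is small,
$$\|A\|_F^2\le C\left[Ta\omega^2\left(1+\frac{\rho^2}{\tau^2}\right)+Tb\tau^2+\rho^2dL^2\right].$$

*Step 4: the sparse part.* For $t\notin\mathcal T$, Lemma 2.1 gives $x_t\le6\rho\sqrt{d/n}$. With (3.1), (3.5), (3.7) and (3.8),
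$$\|\hat\Gamma-\Gamma^*\|_F^2\le C\left(\|A\|_F^2+Tb\tau^2+\rho^2d^2L^2/n\right).$$
The theorem follows from the three relations
$$b\tau^2=C_1^2\nu^2b+kE^2+\nu\rho\sqrt{ab},\qquad a\omega^2\le2\nu^2a+2b\tau^2,\qquad\frac{a\rho^2\omega^2}{\tau^2}\le2\nu\rho\sqrt{ab}+2\rho^2ab .\quad\square$$

### 3.2 Comparison with the minimax rate

For an estimator, let $\mathcal E$ be the supremum over $\mathcal F$ of the median of $e^2$. For (2.1), any measurable choice of minimizer is allowed. The following benchmark is a routine consequence of Lemma 2.2 and Fano's inequality.

**Proposition 3.2.** *Assume (H) and $T\ge d^3$. The infimum of $\mathcal E$ over all estimators is of order $T\psi$.*

*Proof.* *Upper bound.* Minimize $\|Y-\mathcal X(\Theta+\Gamma)\|_F$ over $\mathcal F$. Let $A,D$ be the errors of the two parts, and define $v_t,s_t$ as above. Then $\operatorname{rank}A\le2r$, and each $D_t$ has at most $2k$ non-zero entries.

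As in (3.2), with high probability $\|\mathcal X^*W\|_{\rm op}\le6\nu\sqrt{nT}$ and $\|\mathcal X^*W\|_\infty\le C\nu\sqrt{nL}$. Hence
$$\sum_tv_t^2\le\frac2n\langle\mathcal X^*W,A+D\rangle\le C\nu\sqrt{T(a+b)}\;e .$$
For $t\in\mathcal T$, the argument for (3.9), with $J=\operatorname{supp}D_t$ and $h=0$, gives $s_t^2\le C(v_t^2+kE^2)$. For the at most $3dL$ other tasks, $\|A_t\|\le2\rho$ and $0.9\|D_t\|\le v_t+6\rho\sqrt{d/n}$.

Thus $e^2\le C(T\psi+\rho^2d^2L/n)$. The last term is at most $d^3E^2\le T\psi$.

*Lower bound.* For $\nu>0$, the Kullback–Leibler divergence between the data laws with coefficient matrices $B$ and $B'$ is $n\|B-B'\|_F^2/(2\nu^2)$. We use three subfamilies of $\mathcal F$.

1. In each column, the first $k$ entries of $\Theta$ share a value $\pm E$ and the others vanish, and $\Gamma=-\Theta$. All the data laws coincide.
2. We take $\Gamma=0$ and fix $r$ disjoint blocks of $\lfloor d/r\rfloor$ rows. In each column, $\Theta$ takes a value $\pm c\nu/\sqrt{n\lfloor d/r\rfloor}$ on each block and vanishes elsewhere. These entries are at most $E$ in modulus because $\nu\le\rho$.
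3. We take $\Theta=0$ and fix $k$ disjoint blocks of $\lfloor d/k\rfloor$ rows. In each column, $\Gamma$ has one non-zero entry per block, equal to $c\nu\sqrt{L/n}$.

The Gilbert–Varshamov bound gives subsets of log-cardinality of order $T$, $rT$ and $kTL$. Their squared separations are of order $TkE^2$, $T\nu^2a$ and $T\nu^2b$. For small $c$, all divergences are at most a tenth of the log-cardinality. Fano's inequality [Tsybakov (2009), Chapter 2] then gives the three terms of $T\psi$. If $\nu=0$, only the first family is needed. □

**Corollary 3.3.** *Assume (H) and $T\ge d^3$. For the program (2.1) with $\mathcal R=\|\cdot\|_1$,*
$$\inf_{\lambda,\mu,E'}\frac{\mathcal E}{T}\ \asymp\ \underbrace{\nu^2\,\frac{r+k\log d}{n}+\frac{\rho^2k}{d}}_{\text{minimax rate}}\ +\ \nu\rho\,\frac{\sqrt{rk\log d}}{n}\ +\ \rho^2\,\frac{rk\log d}{n^2}.$$
*If $\nu=0$, the same holds when the infimum also runs over all norms $\mathcal R$ with $(\mathcal R,E')$ admissible.*

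*Proof.* The remainder in Theorem 3.1 is at most $CT\rho^2ab$, because $ab\ge L/n^2$ and $d\ge nL$. This gives the upper bound.

Proposition 3.2 gives the lower bound $cT\psi$. If $\nu^2b\le\rho^2a$, Theorem 2.5 gives the other two terms. Otherwise both terms are at most $\nu^2b\le\psi$. The last claim follows in the same way from Theorem 2.4. □

**Remark.** Without noise, the ratio to the minimax rate is of order $1+rd\log d/n^2$. For $r=k=1$ and $n\asymp\log d$, the minimax error per task is of order $\rho^2/d$. The program achieves only $\rho^2/\log d$, even with the best admissible norm and tuning.

## 4. Discussion

For fixed curvature, the bound in Corollary 2.7.1 of [Rossi (2023)] reduces to $O(kTE^2)$ as $\nu\to0$. For Gaussian designs satisfying (H) with $rd\log d\gg n^2$, Theorem 2.5 shows that no tuning attains this bound over $\mathcal F$. In that regime, the additive rate cannot be obtained by verifying restricted strong convexity, or by any other analysis of the same estimator. For $T\ge d^3$, Corollary 3.3 gives the best guarantee that does hold.

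These are worst-case statements. The hard instances contain small groups of tasks with their own directions, so they do not conflict with good performance on balanced random instances. They also say nothing about other penalties on $\Theta$, or about procedures that reweight the penalty from the data. The estimator of Proposition 3.2 is only a benchmark, and we do not claim that it is efficiently computable.

Two questions remain open. The lower bounds need only $T\ge nd$, and we do not know whether the rate of Corollary 3.3 is exact throughout that range. We also do not know whether a norm other than $\ell_1$ can remove the term $\nu\rho\sqrt{ab}$.

## A. Appendix

### A.1 Proofs of the lemmas

We use the following bound from [Davidson and Szarek (2001)]. Fix a subspace of $\mathbb R^d$ of dimension $j$. With probability at least $1-2\exp(-y^2/2)$, every $v$ in it satisfies
$$\big|\|X_tv\|-\sqrt n\|v\|\big|\le(\sqrt j+y)\|v\|. \tag{A.1}$$

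*Proof of Lemma 2.1.* The first claim is (A.1) with $j=d$ and $y=\sqrt d$, followed by a union bound over $t$.

Take a $1/(12\sqrt d)$-net of the unit sphere of $\mathbb R^n$, of size at most $\exp(nL)$. Moving a unit vector $z$ to the net changes each entry of $X_t^\top z$ by at most $1/4$.

For a net point, the number of entries of modulus at least $y$ is binomial with parameters $d$ and $p_y=\mathbb P(|\mathcal N(0,1)|\ge y)$. It is below $dp_y/2$ with probability at most $\exp(-dp_y/8)$.

For $y=1/2$ we have $p_y\ge0.6$. For $y=\sqrt{L/(K+1)}$ and $d$ large, we have $p_y\ge d^{-2/(3K+3)}$, so
$$dp_y\ge n\,d^{1/(3K+3)}\ge16nL .$$
A union bound over the net and the tasks proves the other two claims. □

*Proof of Lemma 2.2.* Let $p_0=\lfloor n/2500\rfloor$. By (H), $p_0\ge\max\{2r,\ 4kL,\ \log(2T)\}$.

*Step 1: all subspaces at once.* Fix an integer $p\in[p_0,d]$ and a matrix $Q\in\mathbb R^{d\times p}$. Call a task $t$ *bad* for $Q$ if
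$$\big|\|X_tv\|-\sqrt n\|v\|\big|>4\sqrt p\,\|v\|$$
for some $v=Qx+g$, where $g$ has at most $p/L$ non-zero entries.

These vectors lie in at most $d^{p/L}=\exp(p)$ subspaces of dimension at most $2p$. By (A.1) with $y=\sqrt{6p}$, a task is bad with probability at most $2\exp(-2p)$. The tasks are independent, so the probability that at least $\ell$ of them are bad is at most
$$\big(2T\exp(-2p)\big)^\ell\le\exp(-p\ell).$$

The operator norm unit ball of $\mathbb R^{d\times p}$ has a $1/d$-net of size at most $\exp(2dpL)$. Take $\ell=\lceil3dL\rceil$. With high probability, for every $p$, each net point has at most $3dL$ bad tasks.

Given a subspace $\mathcal U$ of dimension at most $p$, approximate an orthonormal basis of it, padded with zero columns, by a net point. This moves each $w\in\mathcal U$ by at most $\|w\|/d$. Since $\|X_t\|_{\rm op}\le3\sqrt d$, all but $3dL$ tasks satisfy
$$\big|\|X_t(w+g)\|-\sqrt n\|w+g\|\big|\le5\sqrt p\,(\|w\|+\|g\|) \tag{A.2}$$
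for all $w\in\mathcal U$ and all $g$ with at most $p/L$ non-zero entries. For $\mathcal U=\{0\}$ and $p=p_0$, taking $Q=0$ and $\ell=1$ shows that, with high probability, no task is excluded.

*Step 2: splitting into blocks.* We adapt the block decompositions of [Candès et al. (2006)] and [Recht et al. (2010)].

Split the singular value decomposition as $A=\sum_{j\ge0}A^j$. The matrix $A^0$ carries the $p_0$ largest singular values. For $j\ge1$, the matrix $A^j$ carries those with index in $(p_j,2p_j]$, where $p_j=2^{j-1}p_0$. There are at most $2L$ non-zero blocks.

Let $\mathcal T$ be the set of tasks that satisfy (A.2) for the column space of every non-zero block $A^j$, with $p=p_j$. Then $|\mathcal T^c|\le6dL^2$.

Next put $q=\lfloor p_0/(2L)\rfloor\ge2k$ and write $g=\sum_{i\ge0}g^i$. The vector $g^0$ keeps the entries in $J$ and the $q$ largest in modulus outside $J$. Each later $g^i$ keeps the next $q$ largest. Then
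$$\sum_{i\ge1}\|g^i\|\le\|g_{J^c}\|_1/\sqrt q .$$

For $t\in\mathcal T$, apply (A.2) to $A_t^0+g^0$. Here $5\sqrt{p_0/n}\le1/10$, $\|A^0_t\|\le\|A_t\|$ and $\|g^0\|\le\|g\|$. Then apply (A.2) separately to each remaining $g^i$ and $A_t^j$. The triangle inequality gives (2.3) with
$$h_t=\frac C{\sqrt n}\sum_{j\ge1}\sqrt{p_j}\,\|A_t^j\| .$$
Finally,
$$\sqrt{p_j}\,\|A^j\|_F\le p_j\,\sigma_{p_j}(A)\le2\sum_{p_j/2<i\le p_j}\sigma_i(A).$$
These index ranges are disjoint, so Minkowski's inequality gives $(\sum_th_t^2)^{1/2}\le C\|A\|_*/\sqrt n$. If $\operatorname{rank}A\le2r$, only $A^0$ is present, which gives the remaining claims. □
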